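# Minimal ruin probability of an insurer with excess-of-loss reinsurance and defaultable bonds under a stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much defaultable bonds can lower the minimal ruin probability of an insurer who also buys excess-of-loss reinsurance and trades a stock with stochastic volatility. We assume a mean-reverting factor imperfectly correlated with the stock, a bounded positive Sharpe ratio, default intensities bounded above and away from zero, and constant default risk premia $1/\Delta_i\ge1$. The loss at a default may not exceed the surplus. At zero interest, the minimal ruin probability is asymptotically exponential in the capital, and bond $i$ multiplies its leading constant by exactly $\Delta_ie^{1-\Delta_i}$. At positive interest, under a mild condition on small claims, it vanishes like a power $p$ of the distance to the safe level, and the multiplier is $\Delta_i\big(\frac{p-\Delta_i}{p-1}\big)^{p-1}$. The multipliers do not depend on default intensities, contagion or loss rates. At every positive capital, the ratio of the minimal ruin probabilities with and without bonds, where defined, is at least $\prod_i\Delta_i$. This bound is best possible over our class of models.

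## 1. Introduction

The use of investment to control ruin goes back to Browne (1995), who found in a diffusion model with zero interest that an exponential-utility strategy also minimizes the ruin probability. Hipp and Plum (2000) treated compound Poisson claims. For light-tailed claims and a Black–Scholes stock, Gaier, Grandits and Schachermayer (2003) identified the optimal Lundberg exponent, and Hipp and Schmidli (2004) proved the exact Cramér–Lundberg approximation. Under stochastic volatility, Badaoui and Fernández (2013) obtained an upper bound. For uncontrolled investment, exact power laws come from the implicit renewal theory of Goldie (1991); see Paulsen (2008) and Promyslov (2026).

On the reinsurance side, Schmidli (2002, 2004) combined investment with proportional treaties and studied the resulting asymptotics. Hipp and Vogt (2003) considered dynamic excess-of-loss treaties. Positive interest creates a safe level of capital, at which interest pays for full reinsurance. Power laws near a safe level are familiar from the lifetime ruin problem of Young (2004).

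Defaultable securities have mostly been studied under utility criteria. Bielecki and Jang (2006) solved a portfolio problem with a corporate bond, and Zhu et al. (2015) added reinsurance. Birge, Bo and Capponi (2018) allowed contagion, and Ishikawa and Robertson (2020) treated general factor models. Yao and Yang (2017) combined excess-of-loss reinsurance, stochastic volatility and one bond under exponential utility. They enclosed the solution of their pre-default equation between two functions that differ by
$$\ln(1/\Delta)-1+\Delta, \tag{1.1}$$
where $1/\Delta$ is the default risk premium. This gap involves neither the horizon nor the default intensity.

In this paper we ask what such a bond is worth to an insurer who minimizes the ruin probability. We use the market of Yao and Yang with a mean-reverting factor, and we allow correlation between stock and factor and several bonds with contagious defaults. Let $\psi_0$ and $\psi_1$ be the minimal ruin probabilities with and without the bonds. Under Hypotheses 1 and 2 and the position limit (2.5), we prove that
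$$\frac{\psi_0(y,z)}{\psi_1(y,z)}\longrightarrow
\begin{cases}\prod_i\Delta_ie^{1-\Delta_i},& r=0,\ y\to\infty,\\[1mm]
\prod_i\Delta_i\Big(\dfrac{p-\Delta_i}{p-1}\Big)^{p-1},& r>0,\ y\uparrow y^*.\end{cases}$$
Here $y$ is the capital, $z$ the factor, $r$ the interest rate, $y^*$ the safe level, and $p>1$ the order of vanishing of $\psi_1$ at $y^*$. The bonds therefore leave the decay exponent unchanged. At zero interest, each lowers the logarithm of the ruin probability by exactly (1.1) in the limit.

The proof needs exact asymptotics for $\psi_1$ under stochastic volatility, which we establish allowing heavy-tailed claims with finite mean. To our knowledge both results are new. Our method combines Goldie's theorem with a Hölder duality of the kind used for long-run portfolios by Guasoni and Robertson (2012). It requires no smoothness of the value functions.

Section 2 describes the model. Section 3 proves a verification theorem, treats the periods after and before default, and gives numerical values. The Appendix states the renewal results that we use.

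## 2. The model

### 2.1. Dynamics of the reserve process

Claims are the atoms of a Poisson random measure $N(dt,d\xi)$ with intensity $\lambda\,dt\,F(d\xi)$. A generic claim $X>0$ has distribution $F$ and mean $\mu_\infty<\infty$, and $\bar F=1-F$. The safety loadings of the insurer and the reinsurer satisfy $0<\eta<\theta$. With retention $a\in[0,\infty]$, the insurer pays $X\wedge a$ and receives premiums at the net rate
$$c^{(a)}=-c_0+(1+\theta)\lambda E[X\wedge a],\qquad c_0=(\theta-\eta)\lambda\mu_\infty. \tag{2.1}$$

### 2.2. The financial market

The interest rate is a constant $r\ge0$. The stock and the factor satisfy
$$\frac{dS_t}{S_t}=\mu(Z_t)dt+\sigma(Z_t)dW_{1t},\qquad dZ_t=g(Z_t)dt+\beta(\rho\,dW_{1t}+\bar\rho\,dW_{2t}), \tag{2.2}$$
where $Z_0=z$ and $\bar\rho=\sqrt{1-\rho^2}$. We write $\gamma=(\mu-r)/\sigma$ for the Sharpe ratio.

There are $n$ issuers, with default indicators $H_t^i=1_{\{\tau_i\le t\}}$ and default times
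$$\tau_i=\inf\Big\{t:\int_0^th_i(Z_s,H_s)ds\ge e_i\Big\}.$$
The unit exponential variables $e_i$, the Brownian motions $W_1,W_2$ and $N$ are independent. Contagion enters through the dependence of $h_i$ on $H$. Put $h_t^i=(1-H^i_{t-})h_i(Z_t,H_{t-})$ and $\tau=\max_i\tau_i$. Let $(\mathcal G_t)$ be the usual filtration of $(W_1,W_2,N,H)$.

Bond $i$ has loss rate $\zeta_i\in(0,1]$, constant default risk premium $1/\Delta_i\ge1$, and return
$$r\,dt+\zeta_i\big(h_t^i\Delta_i^{-1}dt-dH_t^i\big). \tag{2.3}$$
For constant $h_i$ this is the bond of Yao and Yang (2017). In general it is a note whose spread is reset continuously.

### 2.3. The wealth process

Let $l$ and $m_i$ be the amounts held in the stock and in bond $i$. The surplus starts at $y$ and satisfies
$$\begin{aligned}dY_t={}&(rY_t+c^{(a_t)})dt+l_t\sigma(Z_t)\big(\gamma(Z_t)dt+dW_{1t}\big)\\&-\int(\xi\wedge a_t)N(dt,d\xi)+\sum_i\zeta_im_i(t)\big(h_t^i\Delta_i^{-1}dt-dH^i_t\big).\end{aligned} \tag{2.4}$$
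The ruin time is $T=\inf\{t:Y_t<0\}$. A predictable strategy $(l,m,a)$ is admissible if $l$ is locally square integrable, $m$ is locally bounded, and
$$\zeta_im_i(t)\le Y_{t-}\qquad(t\le T,\ 1\le i\le n). \tag{2.5}$$
Thus a default alone cannot create a deficit. Short positions are allowed.

Let $\psi_0(y,z)$ be the infimum of $P(T<\infty)$ over admissible strategies, and $\psi_1(y,z)$ the infimum over those with $m=0$. Both are nonincreasing in $y$ and equal to $1$ for $y<0$.

Conditioning on the $e_i$ shows that observing defaults does not change $\psi_1$, and the same holds for any independent randomization. Hence $\psi_1$ is also the post-default value. If no live bond is held after a finite stopping time $T'$, conditioning on $\mathcal G_{T'}$ gives
$$P(T<\infty\mid\mathcal G_{T'})\ge\psi_1(Y_{T'},Z_{T'})\quad\text{on }\{T'<T\}. \tag{2.6}$$

If $r>0$, the choice $l=m=a=0$ prevents ruin once $Y\ge y^*:=c_0/r$. We consider only strategies that then make this choice. This does not alter the infima.

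**Hypothesis 1.**

1. $\beta\ne0$ and $|\rho|<1$. The function $g$ is Lipschitz, and $g(z)\operatorname{sgn}z\to-\infty$ as $|z|\to\infty$.
2. The functions $\mu>r$ and $\sigma>0$ are continuous, and $\gamma$ is bounded.
3. The $h_i$ are Borel and lie between two positive constants.

**Hypothesis 2.** If $r>0$, then $F(\xi)\le C\xi^\nu$ for some $C,\nu>0$ and all $\xi>0$.

The Ornstein–Uhlenbeck factor is allowed. Hypothesis 2 concerns only small claims and holds for gamma, Weibull, lognormal and Pareto laws. If $r=0$, it imposes nothing and we put $\nu=1$. Both hypotheses are in force from now on, and $C$ denotes a constant that may change from line to line.

## 3. The main result

Substitute $e^{-Ry+v(z)}$ when $r=0$, or $(y^*-y)^pe^{v(z)}$ when $r>0$, into the post-default HJB equation. The leading terms suggest the equation
$$\tfrac12\beta^2(v''+v'^2)+gv'-\tfrac12\chi(\gamma+\rho\beta v')^2+\kappa=0. \tag{3.1}$$
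For $r=0$ the coefficients are
$$\chi=1,\qquad \kappa=-Rc^{(a^*)}+\lambda\big(Ee^{R(X\wedge a^*)}-1\big),\qquad a^*=\frac{\ln(1+\theta)}R.$$
For $r>0$ they are
$$\chi=\frac p{p-1},\qquad\kappa=pr+\lambda\big[(1+k_0)^p-1-p(1+\theta)k_0\big],\qquad k_0=(1+\theta)^{\frac1{p-1}}-1.$$

**Lemma 3.1.** *There is $R>0$ (if $r=0$) or $p>1$ (if $r>0$) for which (3.1) has a solution $v\in C^2(\mathbb R)$ with bounded derivative.*

*Proof.* If $r=0$, then $\kappa/R\to-\eta\lambda\mu_\infty$ as $R\downarrow0$, and $\kappa\ge Rc_0-\lambda(1+\theta)\ln(1+\theta)$. If $r>0$, then $\kappa=pr+\lambda\theta-\lambda(1+\theta)(p-1)k_0$ runs from $-\infty$ to $\infty$. In either case we can choose a compact interval of exponents with $\kappa<0$ at one end and $2\kappa>\chi\|\gamma\|_\infty^2$ at the other.

With $v'=\tan\omega$, equation (3.1) becomes
$$\omega'=(\chi\rho^2-1)\sin^2\omega-\frac{2(g-\chi\rho\beta\gamma)}{\beta^2}\sin\omega\cos\omega+\frac{\chi\gamma^2-2\kappa}{\beta^2}\cos^2\omega.$$
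On the lines $\omega=\pm\pi/2$ the right side is constant. Each line is therefore either a solution or can be crossed in one direction only. So a solution lying in $(-\pi/2,\pi/2)$ at both ends of an interval lies there throughout.

Solve on $[-j,j]$ with $\omega(-j)=0$. The sign of the right side at $\omega=0$ gives $\omega(j)>0$ for the first endpoint exponent and $\omega(j)<0$ for the second. Some intermediate exponent therefore gives $\omega(j)=0$.

By Hypothesis 1 there is $j_0$, independent of $j$, such that $[-\pi/4,\pi/4]$ is forward invariant on $z\le-j_0$ and backward invariant on $z\ge j_0$. Let $j\to\infty$ along a subsequence on which the exponent and $\omega(0)$ converge. The limiting solution has $|\omega|\le\pi/4$ for $|z|\ge j_0$, hence $|\omega|<\pi/2$ everywhere. Thus $\tan\omega$ is bounded. $\square$

Fix such a solution and put $w=e^v$. It does not involve the bonds. Define
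$$K=\prod_{i=1}^nK_i,\qquad K_i=\begin{cases}\Delta_ie^{1-\Delta_i},&r=0,\\ \Delta_i(1+k_i)^{p-1},\quad k_i=\dfrac{1-\Delta_i}{p-1},&r>0.\end{cases} \tag{3.2}$$

To treat the two cases together, we use the *shortfall*
$$x=y^*-y\quad(r>0),\qquad\qquad x=e^{-Ry/2}\quad(r=0),$$
and **we set $p=2$ when $r=0$**. Let $q=p/(p-1)$. Write $x_t$ for the shortfall of $Y_t$, $x_*$ for the shortfall of zero capital, and $\varphi_0,\varphi_1$ for $\psi_0,\psi_1$ as functions of $(x,z)$. Ruin means $x_t>x_*$, and our limit is $x\downarrow0$.

The *benchmark strategy* is
$$\begin{aligned}
r=0:&\quad l\sigma=\frac{\gamma+\rho\beta v'}R,&&a=a^*,&&\zeta_im_i=\frac{1-\Delta_i}R;\\
r>0:&\quad l\sigma=\pi x_{t-},\ \ \pi=\frac{\gamma+\rho\beta v'}{p-1},&&a=k_0x_{t-},&&\zeta_im_i=k_ix_{t-}.
\end{aligned} \tag{3.3}$$
It respects (2.5) while the shortfall is small. We attach to it two positive processes $M,B$ starting at $1$. If $r>0$, let $N_t$ count the claims and set
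$$\frac{dM}{M_-}=[r-\pi\gamma-(1+\theta)\lambda k_0]dt-\pi\,dW_1+k_0\,dN_t,\qquad\frac{dB}{B_-}=\sum_ik_i\Big(dH^i-\frac{h^i}{\Delta_i}dt\Big).$$
If $r=0$, let $Y^\circ$ be the surplus under (3.3) with $m$ replaced by $0$, and set
$$M_t=e^{-R(Y_t^\circ-y)/2},\qquad B_t=\exp\Big\{\sum_i\frac{1-\Delta_i}2\Big(H_t^i-\int_0^t\frac{h_s^i}{\Delta_i}ds\Big)\Big\}.$$
In both cases define
$$L_t=M_t^p\frac{w(Z_t)}{w(z)},\qquad J_t=B_t^p\prod_iK_i^{-H_t^i},\qquad D_t=\frac{L_tJ_t}{M_tB_t}.$$

By Itô's formula, the relative drift of $L$ is the left side of (3.1), which is zero. The jumps of $J$ are exactly compensated, because
$$\frac{(1+k_i)^p}{K_i}=1+\frac{pk_i}{\Delta_i}\quad(r>0),\qquad\frac{e^{1-\Delta_i}}{K_i}=1+\frac{1-\Delta_i}{\Delta_i}\quad(r=0). \tag{3.4}$$
These identities do not involve $h_i$, which is why the intensities will disappear from the answer.

The product $LJ$ is a stochastic exponential with bounded coefficients, hence a martingale. Let $\tilde P$ have density $L_tJ_t$ on $\mathcal G_t$. We use $\tilde P$ only on finite horizons.

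For $z'\in\mathbb R$, put
$$\varsigma=\inf\{t\ge t_0:Z_t=z'\},\qquad A=M_\varsigma B_\varsigma,\qquad\bar A=\sup_{t\le\varsigma}M_tB_te^{\varepsilon t}.$$
The next two results hold in each of two settings.

- In the *pre-default setting*, $t_0=\tau$ and $\varphi=\varphi_0$.
- In the *post-default setting*, $t_0=1$, $\varphi=\varphi_1$ and $m=0$. Every $\Delta_i$ is replaced by $1$, so that $B=J=K=1$.

**Lemma 3.2.** *The time $\varsigma$ is finite almost surely. For all sufficiently small $\varepsilon>0$ and every $c\ge0$,*
$$E\sup_{t\le\varsigma}\big(M_tB_te^{\varepsilon t+c|Z_t|}\big)^{p+\varepsilon}<\infty,\qquad EA^p=K\frac{w(z)}{w(z')}. \tag{3.5}$$

*Proof.* Under $\tilde P$ the drift of $Z$ changes by a bounded function of $Z$. For each $c>0$, its generator $\tilde{\mathcal L}$ therefore satisfies $\tilde{\mathcal L}\cosh(c\,\cdot)\le-\cosh(c\,\cdot)$ outside a compact set. Itô's formula and the maximal inequality for nonnegative supermartingales give
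$$\sup_k\tilde E\sup_{k\le t\le k+1}e^{c|Z_t|}<\infty\quad\text{for every }c. \tag{3.6}$$

For $c$ and then $b$ large, the function $f(\cdot)=\cosh(\cdot)+b(1-e^{-c|\cdot-z'|})$ satisfies $\tilde{\mathcal L}f\le-\delta f$ away from $z'$, for some $\delta>0$. Together with (3.6), this shows that $Z$ avoids $z'$ on $[k/2,k]$ with probability exponentially small in $k$. The $\tilde P$-intensities of the surviving issuers are bounded away from zero. After decreasing $\delta$, we obtain
$$\tilde P(\varsigma\ge k)\le Ce^{-\delta k}.$$
The same argument applies under $P$. Hence $\varsigma<\infty$ and $E[L_\varsigma J_\varsigma]=\lim_k\tilde P(\varsigma\le k)=1$, which is the identity in (3.5).

Let $\Gamma_t=M_tB_te^{\varepsilon t+c|Z_t|}$ and $s=p+2\varepsilon$. Stop when $\Gamma$ first exceeds $b$, split according to the unit interval in which this occurs, and change measure. Since $v'$ is bounded, for some $c'$ we get
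$$b^sP\Big(\sup_{t\le\varsigma}\Gamma_t>b\Big)\le C\sum_{k\ge0}e^{s\varepsilon k}\,\tilde E\Big[\sup_{k\le t\le k+1}(M_tB_t)^{2\varepsilon}e^{c'|Z_t|};\ \varsigma\ge k\Big].$$
The coefficients of $MB$ are bounded, so $\tilde E\sup_{t\le k}(M_tB_t)^2\le Ce^{Ck}$. By Hölder's and Jensen's inequalities and (3.6), the $k$th term is at most $Ce^{(C'\varepsilon-\delta/3)k}$, with $C'$ independent of $c$ and $\varepsilon$. The sum is finite for small $\varepsilon$, and the moment bound follows. $\square$

**Theorem 3.3 (Verification Theorem).** *There are constants $C_1$ and $\bar x>x_*$ with the following properties.*

*(i) For every $x>0$,*
$$\varphi(x,z)\le E\,\varphi_1\big(xA+C_1(x\bar A)^{1+\nu},z'\big). \tag{3.7}$$

*(ii) For every admissible strategy starting from $x\in(0,x_*)$ and every finite stopping time $T'$ with $E\sup_{t\le T'}D_t<\infty$,*
$$x\le E[D_{T'}x_{T'}^+;\,T'<T]+\bar x\,E[D_T;\,T\le T']. \tag{3.8}$$

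*Proof.* **Step 1.** We prove (i). Under (3.3),
$$x_t\le xM_tB_t\exp\Big(C\int_0^tx_s^\nu ds\Big). \tag{3.9}$$
For $r=0$ this is clear, since $x_t=xM_tB_t$. For $r>0$, a claim multiplies $x_t$ by at most $1+k_0$. Between jumps, the relative drift of $x_t$ exceeds that of $MB$ by
$$(1+\theta)\lambda E(k_0x_t-X)^+/x_t\le(1+\theta)\lambda k_0F(k_0x_t),$$
so Hypothesis 2 gives (3.9).

Choose $x_\circ<x_*$ so small that $Cx_\circ^\nu\le\varepsilon/2$ and that (3.3) respects (2.5) for shortfalls up to $x_\circ$. Follow (3.3) until $\varsigma$, switching to $l=m=a=0$ if the shortfall exceeds $x_\circ$. On $\{x\bar A<x_\circ\}$, inequality (3.9) shows that no switch occurs and that
$$x_t\le x\bar Ae^{-\varepsilon t/2}\qquad(t\le\varsigma). \tag{3.10}$$
Substituting this back into (3.9) gives $x_\varsigma<xA+C_1(x\bar A)^{1+\nu}$ on that event, for a suitable $C_1$.

At time $\varsigma$, choose the first rational number, in a fixed enumeration, between these two quantities. Continue with a nearly optimal bond-free strategy for that shortfall and the factor value $z'$. Only countably many strategies are needed. Finally, enlarge $C_1$ so that $C_1x_\circ^{1+\nu}>x_*$. The integrand in (3.7) then equals $1$ on $\{x\bar A\ge x_\circ\}$, and (i) follows.

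For (ii), let $\hat x_t=x_t$ before $T$ and $\hat x_t=\bar x$ from $T$ on. It suffices to show that $D_{t\wedge T}\hat x_t$ is a local submartingale. Indeed, up to $T'$ it is bounded above by $\bar x\sup_{t\le T'}D_t$, so Fatou's lemma then gives (3.8). By (2.5), either $Y_T=0$ or a claim makes $Y_T$ negative. In the first case, replacing $x_T$ by $\bar x$ is an upward move, so only claims need attention.

**Step 2.** Let $r>0$. Itô's formula and (3.1) give
$$\frac{dD}{D_-}=-r\,dt-\gamma\,dW_1+\bar\rho\beta v'dW_2+\theta(dN_t-\lambda dt)+\sum_i(\Delta_i^{-1}-1)(dH^i-h^idt).$$
By (2.4), $D_tx_t$ is therefore a local martingale for every strategy.

Consider the effect of replacing $x_T$ by $\bar x$ at a ruinous claim. It adds no drift when $a_t\le Y_{t-}$. Otherwise it adds at least
$$(1+\theta)\lambda D_{t-}\Big[(\bar x-x_*)\bar F(Y_{t-})-\int(\xi-Y_{t-})^+F(d\xi)\Big],$$
where $0\le Y_{t-}\le y^*$. This is nonnegative if we take $\bar x-x_*=\mu_\infty/\bar F(y^*)$ when $\bar F(y^*)>0$, and $\bar x-x_*=y^*$ otherwise.

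**Step 3.** Let $r=0$. We show that $\hat x/(MB)$, stopped at $T$, is a local $\tilde P$-submartingale.

Under $\tilde P$, the process $W_1+\int\gamma\,dt$ is a Brownian motion, the default intensities are $h^i/\Delta_i$, and the claim intensity is $\lambda e^{R(\xi\wedge a^*)}F(d\xi)$. Gains from the stock and the bonds are thus local martingales. Before ruin, $x_t/(M_tB_t)$ is a convex function of the difference between $Y_t$ and the benchmark surplus. Hence these gains contribute a nonnegative drift.

Take $\bar x=e^{R\bar a/2}$ with $\bar a>a^*$. Since $x_{t-}\le1$, a claim $X$ multiplies $\hat x$ by at least $e^{R(X\wedge a\wedge\bar a)/2}$. Put $d=\frac R2(X\wedge a\wedge\bar a-X\wedge a^*)$. The relative drift from claims and premiums is at least
$$\lambda E\Big[e^{R(X\wedge a^*)}(e^d-1)-(1+\theta)d-(1+\theta)\tfrac R2(X\wedge a-\bar a)^+\Big].$$

If $a\le\bar a$, this is at least $\lambda E[(e^{R(X\wedge a^*)}-1-\theta)d]$. The first factor vanishes on $\{X\ge a^*\}$, and both factors are nonpositive elsewhere, so the drift is nonnegative.

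If $a>\bar a$, then $d=\frac R2(X\wedge\bar a-a^*)^+$ and the drift is at least
$$\lambda(1+\theta)\Big(E[e^d-1-d]-\tfrac R2E(X-\bar a)^+\Big).$$
Both terms vanish if $\bar F(a^*)=0$. Otherwise the first is positive and nondecreasing in $\bar a$, while the second tends to zero. A large $\bar a$ therefore works for all $a$. $\square$

### 3.1. Period after default

**Theorem 3.4 (Post-Default Asymptotics).** *Under Hypotheses 1 and 2 there is $C_*\in(0,\infty)$ such that, for every $z$,*
$$\psi_1(y,z)\sim\begin{cases}C_*w(z)e^{-Ry},&r=0,\ y\to\infty,\\ C_*w(z)(y^*-y)^p,&r>0,\ y\uparrow y^*.\end{cases}$$
*In particular, the exponent in Lemma 3.1 is unique.*

*Proof.* We work in the post-default setting, with $z'=z$ until Step 5. Restarting at $\varsigma$ divides time into independent, identically distributed cycles. Let $A_j$ be the copy of $A$ from cycle $j$, and put $\Pi_j=A_1\cdots A_j$, $\Pi_0=1$.

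**Step 1.** We show that $\ln A$ is non-arithmetic. Suppose that $\gamma+\rho\beta v'\equiv0$, and put $\varrho(z)=\exp(2\beta^{-2}\int_0^zg)$. Then (3.1) reads $(\varrho w')'=-2\kappa\beta^{-2}\varrho w$. Thus $\varrho w'$ is monotone, and it vanishes at $\pm\infty$ by Hypothesis 1. It follows that $v'\equiv0$ and $\gamma\equiv0$, a contradiction.

Given the paths of $Z$ and $N$, the variable $\ln A$ is Gaussian, with variance a positive multiple of $\bar\rho^2\int_0^\varsigma(\gamma+\rho\beta v')^2(Z_t)dt$. This variance is positive with positive probability, which proves the assertion.

By Lemma 3.2, $EA^p=1$ and $E[A^p|\ln A|]<\infty$. Jensen's inequality gives $EA^s<1$ for $0<s<p$ and $E[A^p\ln A]>0$. By Theorem 4.1, the measure
$$U(du)=\sum_{j\ge0}E[\Pi_j^p;\ \ln\Pi_j\in du]$$
has uniformly bounded mass on unit intervals.

**Step 2.** Fix $s\in(0,p)$. By dominated convergence, $E(Ae^{\varepsilon\varsigma})^s<1$ for small $\varepsilon$. Summing over cycles gives $E\sup_{t\ge0}(M_te^{\varepsilon t})^s<\infty$. The argument for (3.10), used with this $\varepsilon$ on the whole time axis, yields
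$$\varphi_1(x,z)\le P\Big(x\sup_{t\ge0}M_te^{\varepsilon t}\ge x_\circ\Big)\le C_sx^s. \tag{3.11}$$

**Step 3.** Let $\Xi$ be independent of the cycles, with $P(x\Xi\ge1)=\varphi_1(x+,z)$ for $x>0$. Then $\Xi\ge1/x_*$, and (3.11) gives $E\Xi^s<\infty$ for all $s<p$.

Put $\Xi'=\bar A(C_1\Xi)^{1/(1+\nu)}$. By (3.7),
$$\varphi_1(x,z)\le P\big(xA\Xi+(x\Xi')^{1+\nu}\ge1\big)\le P\big(x(A\Xi+\Xi')\ge1\big).$$
Define
$$f(u)=e^{pu}P(\Xi>e^u),\qquad G(u)=e^{pu}\big[P(\Xi>e^u)-P(A\Xi>e^u)\big].$$
Since $A\Xi+\Xi'\le C\bar A\Xi$, the preceding bound gives
$$p\int_{\mathbb R}G^+\le E\big[(A\Xi+\Xi')^p-(A\Xi)^p\big]\le C\,E\bar A^p\;E\Xi^{\,p-\nu/(1+\nu)}<\infty.$$

As $\Pi_j\to0$ almost surely, telescoping $P(\Pi_j\Xi>e^u)$ gives $f\le G^+*U$. The integrals $\int_u^{u+1}f$ are therefore bounded in $u$. Since $e^{-pu}f(u)$ is nonincreasing, $f$ itself is bounded. Consequently
$$\Big|\int_{-\infty}^uG\Big|=\Big|E\Big[A^p\int_{u-\ln A}^uf\Big]\Big|\le\|f\|_\infty E[A^p|\ln A|],$$
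so $G^-$ is integrable too. By Theorem 4.2 and the monotonicity of $\varphi_1$, the finite limit
$$C(z)=\lim_{x\downarrow0}x^{-p}\varphi_1(x,z)$$
exists.

**Step 4.** We show that $C(z)>0$. Let $D^*=\sup_{t\ge0}D_t$ and $\Theta=\sup_{t\le\varsigma}D_t^q$. Since $D^q=M^p(w(Z)/w(z))^q$, Lemma 3.2 gives $bP(\Theta>b)\le C\min(b,b^{-\delta})$ for some $\delta>0$. A union bound over cycles yields
$$b\,P\big((D^*)^q>b\big)\le\int be^{-pu}P(\Theta>be^{-pu})\,U(du)\le C.$$
Hence every event $\mathcal E$ satisfies
$$E[D^*;\mathcal E]\le\int_0^\infty\min\{P(\mathcal E),Cb^{-q}\}\,db\le CP(\mathcal E)^{1/p}.$$

Apply (3.8) at the end of cycle $j$, where $D=\Pi_j^{p-1}$. This gives
$$x\le x_*(EA^{p-1})^j+CP(T<\infty)^{1/p}.$$
Letting $j\to\infty$ and minimizing over strategies proves $C(z)>0$.

**Step 5.** Now let $z'$ be arbitrary. Step 3 gives $\varphi_1(x,z')\le\min(1,Cx^p)$. The integrand in (3.7) is therefore at most $C(x\bar A)^p$. By dominated convergence and (3.5),
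$$C(z)\le C(z')\,EA^p=C(z')\,w(z)/w(z').$$
Exchanging $z$ and $z'$ shows that $C(z)/w(z)$ is constant. $\square$

### 3.2. Period before default

**Theorem 3.5 (Pre-Default Asymptotics).** *Under Hypotheses 1 and 2 and the limit (2.5), for every $z$,*
$$\frac{\psi_0(y,z)}{\psi_1(y,z)}\longrightarrow K=\prod_{i=1}^nK_i$$
*as $y\to\infty$ if $r=0$, and as $y\uparrow y^*$ if $r>0$. The $K_i$ are given by (3.2).*

*Proof.* We use the pre-default setting with $z'=z$, and write $c=C_*w(z)$.

**Step 1.** Dominated convergence in (3.7), exactly as in Step 5 above, gives
$$\limsup_{x\downarrow0}x^{-p}\varphi_0(x,z)\le c\,EA^p=cK.$$

**Step 2.** Fix $c'\in(0,c)$. By Theorem 3.4 there is $x_1\in(0,x_*)$ such that $\varphi_1(x',z)\ge c'(x'^+)^p$ for all $x'\le x_1$. Put $c_1=\varphi_1(x_1,z)\in(0,1]$.

Take any admissible strategy, with ruin probability $\Psi$, and let
$$\mathcal E=\{T\le\varsigma\}\cup\{T>\varsigma,\ x_\varsigma>x_1\}.$$
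All bonds have defaulted by time $\varsigma$, and $Z_\varsigma=z$. So (2.6) gives
$$\Psi\ge c_1P(\mathcal E),\qquad\Psi\ge c'E[(x_\varsigma^+)^p;\mathcal E^c].$$

By Lemma 3.2, $\bar D=\sup_{t\le\varsigma}D_t$ belongs to $L^q$. Moreover $D_\varsigma=A^{p-1}/K$ and $EA^p=K$, so $\|D_\varsigma\|_q=K^{-1/p}$. Inequality (3.8) and Hölder's inequality now give
$$x\le E[D_\varsigma x_\varsigma^+;\mathcal E^c]+\bar xE[\bar D;\mathcal E]\le\Psi^{1/p}\Big\{(c'K)^{-1/p}+\bar x\,c_1^{-1/p}\|\bar D1_{\mathcal E}\|_q\Big\}.$$

For each $x$, choose a strategy with $\Psi\le\varphi_0(x,z)+x^{p+1}$. Then $P(\mathcal E)\to0$ as $x\downarrow0$. The variable $\bar D$ depends neither on $x$ nor on the strategy, so $\|\bar D1_{\mathcal E}\|_q\to0$. Hence
$$\liminf_{x\downarrow0}x^{-p}\varphi_0(x,z)\ge c'K.$$
Letting $c'\uparrow c$ completes the proof. $\square$

The proof also exhibits an asymptotically optimal policy. The insurer follows (3.3) until $\varsigma$, abandoning it if the shortfall exceeds $x_\circ$, and then continues with a nearly optimal bond-free strategy. For $r=0$ the bond position is $(1-\Delta_i)/(R\zeta_i)$. This is the lower bound that Yao and Yang (2017) found for the utility-maximizing position, evaluated at zero interest and risk aversion $R$.

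The next theorem limits the benefit at every level of capital.

**Theorem 3.6 (Uniform Bound).** *Under Hypotheses 1 and 2 and the limit (2.5), for all $y>0$ and $z\in\mathbb R$,*
$$\Big(\prod_i\Delta_i\Big)\psi_1(y,z)\le\psi_0(y,z)\le\psi_1(y,z).$$
*The product cannot be replaced by a larger constant depending only on $\Delta_1,\dots,\Delta_n$.*

*Proof.* The upper bound is immediate. For the lower bound, we show that fairly priced bonds are useless and then change measure.

**Step 1.** We first prove convexity and continuity of $\psi_1$. Waiting with $l=a=0$ costs at most $c_0$ per unit time. The time that $Z$ needs to pass from $z'$ to $z$ tends to zero in probability as $|z-z'|\to0$, locally uniformly. Therefore, for $y\ge0$ and $\varepsilon>0$,
$$\psi_1(y+\varepsilon,z')\le\psi_1(y,z)+o(1). \tag{3.12}$$

Let $0\le y_1<y_2$ and $0<s<1$. Start from $sy_1+(1-s)y_2+\varepsilon$, and use $a=0$ and $l\sigma=b$ until $Y$ leaves $(y_1+\varepsilon,y_2+\varepsilon)$. As $b\to\infty$, the exit time tends to zero in probability and the lower end is reached with probability tending to $s$. Then wait for $Z$ to return to $z$. This gives
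$$\psi_1(sy_1+(1-s)y_2+\varepsilon,z)\le s\psi_1(y_1,z)+(1-s)\psi_1(y_2,z).$$
Absorbing $\varepsilon$ into a small change of $s$ shows that $\psi_1(\cdot,z)$ is convex on $[0,\infty)$. With (3.12), it follows that $\psi_1$ is continuous on $(0,\infty)\times\mathbb R$.

Let $f=\psi_1$ for $y>0$ and $f=1$ for $y\le0$. Along any bond-free strategy, possibly randomized, $f(Y,Z)$ is a submartingale up to the exit of $Y$ from $(0,\infty)$. This is the usual dynamic programming inequality. To obtain it, follow the strategy up to a stopping time, wait until $Z$ meets a fine grid, round the capital down, and use one of countably many nearly optimal strategies.

**Step 2.** Define $Q$ by
$$\frac{dQ}{dP}=\prod_i\Delta_i^{-1}e^{-(\Delta_i^{-1}-1)e_i}\le\prod_i\Delta_i^{-1}.$$
Under $Q$ the default intensities are $\hat h^i=h^i/\Delta_i$, and the law of $(W_1,W_2,N)$ is unchanged. It suffices to prove that $Q(T<\infty)\ge\psi_1(y,z)$ for every admissible strategy.

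Fix $\varepsilon>0$. Choose a bounded stopping time $T'$, with $Q(T'<\tau)\le\varepsilon$, up to which $m$ is bounded. Let $Y^j$ start from $y+2\varepsilon$ and use the same processes $(l,m,a)$, with one change. The spread of bond $i$ is paid in lumps $\zeta_im_i\hat h^i/j$, at the jumps of an independent Poisson process of rate $j$.

Up to $T'$, the process $e^{-rt}(Y_t^j-Y_t)-2\varepsilon$ is a martingale with variance $O(1/j)$. If $T_j$ is the first time its modulus reaches $\varepsilon$, then $Q(T_j\le T')\to0$.

Up to $T\wedge T'\wedge T_j$, the process $Y^j$ is a bond-free surplus between defaults and lumps. At capital $u=Y^j_{t-}$, the jumps due to bond $i$ give $f(Y^j,Z)$ the drift
$$\hat h^i\big[f(u-\zeta_im_i,Z)-f(u,Z)\big]+j\big[f(u+\zeta_im_i\hat h^i/j,Z)-f(u,Z)\big].$$
For large $j$ all the capital arguments are positive, by (2.5) and the boundedness of $m$. Convexity makes this drift nonnegative. The stopped process $f(Y^j,Z)$ is thus a $Q$-submartingale. Letting $j\to\infty$, and then using (2.6) under $Q$ on $\{\tau\le T'\}$, we get
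$$\psi_1(y+2\varepsilon,z)\le Q(T\le T')+E^Q[f(Y_{T'}+\varepsilon,Z_{T'});\,T>T']\le Q(T<\infty)+\varepsilon.$$
Now let $\varepsilon\downarrow0$.

**Step 3.** For sharpness, take $\gamma$ constant and fix any $p>1$. Then $v=0$ solves (3.1) if
$$pr=\frac{p\gamma^2}{2(p-1)}+\lambda\big[(1+\theta)(p-1)k_0-\theta\big].$$
The right side is positive, since $(p-1)k_0\ge\ln(1+\theta)$. Hence every $p>1$ occurs in some model. As $p\downarrow1$ we have $K_i\to\Delta_i$, and Theorem 3.5 gives the last assertion. $\square$

**Remark 3.7.** Some position limit is necessary. Without one, holding an amount $b$ of a bond raises the surplus to any prescribed level in time $O(1/b)$, with default probability $O(1/b)$, so the minimal ruin probability is zero for $y>0$. However, Theorem 3.5 remains true under the weaker limit $\zeta_im_i\le Y_{t-}+b_0$, for any fixed $b_0\ge0$. One only has to take $\bar x$ larger than the shortfall of the capital $-b_0$.

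### 3.3. Numerical results

**Example 3.8 (The Multiplier of One Bond).** Formula (3.2) gives the following values.

| Premium $1/\Delta$ | $p\downarrow1$ | $r>0,\ p=2$ | $r>0,\ p=5$ | $r=0$, or $p\to\infty$ |
|---|---|---|---|---|
| 2 | 0.500 | 0.750 | 0.801 | 0.824 |
| 4 | 0.250 | 0.438 | 0.497 | 0.529 |
| 10 | 0.100 | 0.190 | 0.225 | 0.246 |

Yao and Yang (2017) use $r=0.04$, $\mu=0.3$, $\lambda=3$, $\eta=7/3$, $\theta=8/3$, $\Delta=1/4$ and exponential claims of mean $1/2$. Their volatility $\sigma(z)=e^z$ has an unbounded Sharpe ratio and is not covered by Hypothesis 1, so we take $\sigma=1$. Then $y^*=12.5$, $p\approx159.6$ and $K\approx0.528$.

**Observation 3.9.** The formulas show the following.

1. The multiplier increases with $p$, from $\Delta$ to $\Delta e^{1-\Delta}$. Under our hypotheses, a bond with premium $4$ therefore removes between 47% and 75% of the ruin probability in the limit, whatever the other parameters are.
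2. At zero interest, access to the bonds is asymptotically equivalent to the additional capital $R^{-1}\sum_i[\ln(1/\Delta_i)-1+\Delta_i]$.
3. Strongly contagious issuers give the same limiting benefit as independent issuers with the same premia. The limit is taken with the intensities fixed, and we do not claim uniformity in them.

## 4. Appendix

**Theorem 4.1** (Feller, 1971, Chapters VI.10 and XI.9). *Let $U$ be the renewal measure of a random walk on $\mathbb R$ whose steps are integrable with positive mean. Then $\sup_uU([u,u+1])<\infty$.*

**Theorem 4.2** (Goldie, 1991, Theorem 2.3). *Let $p>0$, and let $A>0$ and $\Xi$ be independent random variables. Suppose that $EA^p=1$, $E[A^p\ln^+A]<\infty$, and $\ln A$ is non-arithmetic. If*
$$\int_0^\infty|P(\Xi>t)-P(A\Xi>t)|\,t^{p-1}dt<\infty,$$
*then $t^pP(\Xi>t)$ has a finite limit as $t\to\infty$.*
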